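# Quasi Integral Relaxations of Network Design and Travelling Salesman Polyhedra Are Not Compact

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relaxation of an integer program is *quasi integral* if it keeps every edge of the integer hull. This is much weaker than integrality: the matching, stable set and correlation polytopes have no compact linear description, yet each has a compact quasi integral relaxation. We show that one and two facility network design, set covering and the travelling salesman problem have none. For $n$ cities, and for suitable instances of size $n$ of the other problems, a relaxation that keeps the edges of the hull in the original variables needs a linear program of size $2^{\Omega(\sqrt n)}$ or a semidefinite program of size $2^{\Omega(n^{1/15})}$, however many auxiliary variables are used. The bounds need no complexity assumption. They hold even if each edge only has to lie in a face of dimension at most $\delta n$, for some constant $\delta>0$. We next determine which finite sets of linear constraints on 0-1 variables, with complementing and fixing allowed, always admit a compact quasi integral relaxation without auxiliary variables. There are exactly two obstructions. Finally, we show that recognising quasi integrality is $\Pi_2^p$-complete.

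**Key words and phrases:** network design, quasi integral, integral simplex method, extended formulation, lower bounds.

## 1 Introduction

In this paper we study relaxations of the one facility, one commodity network design problem ($OFOC$) and of other integer programs. In $OFOC$ we are given a directed graph $(V,A)$, and must buy enough batches of capacity $C$ to route $d$ units from $s$ to $t$. If $f_{ij}$ is the flow and $y_{ij}$ the number of batches on arc $(i,j)$, the constraints are

$$\sum_j f_{ij}-\sum_j f_{ji}=\begin{cases} d & i=s\\ -d & i=t\\ 0&\text{otherwise,}\end{cases}\qquad 0\le f_{ij}\le Cy_{ij},\qquad y\text{ integer.}$$

The two facility problem ($TFOC$) also allows batches of size one. Both problems are NP-hard (Chopra, Gilboa and Sastry (1998)).

The *integral simplex method* moves along improving edges of a relaxation, visiting only integer vertices. On a 0-1 program it reaches an optimum for every objective and starting point exactly when every edge of the integer hull is an edge of the relaxation. Trubin (1969) and Balas and Padberg (1972) established this property for set partitioning. Yemelichev, Kovalev and Kravtsov (1984) call it quasi integrality. It also holds for relaxations of the correlation polytope (Padberg (1989)) and of uncapacitated network design (Hellstrand, Larsson and Migdalas (1992)). Sastry (1998) gave a reformulation of $OFOC$ and $TFOC$ that is quasi integral with respect to its own integer hull, in a larger space, and proposed it as a basis for the method.

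These examples show that NP-hardness does not prevent quasi integrality. We ask whether a compact reformulation can always keep the edges of the polyhedron we started with.

Fiorini et al. (2015) and Rothvoss (2017) proved exponential lower bounds for linear programs that describe the travelling salesman polytope exactly. Lee, Raghavendra and Steurer (2015) did so for semidefinite programs. These results do not answer our question, since they rest on the correlation and matching polytopes, whose edges are easy to keep. Kaibel and Weltge (2015) bound the size of relaxations with the correct integer points, but do not allow auxiliary variables. Papadimitriou (1978) and Matsui (1995) showed that nonadjacency is NP-complete on travelling salesman and covering polytopes. This excludes quasi integral linear programs of polynomial encoding length, provided $NP\not\subseteq P/poly$. We know of no earlier unconditional bound that allows auxiliary variables.

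In Section 2 we turn any relaxation that keeps the edges of a certain polytope into a relaxation of a prescribed 0-1 problem with additive gap at most one. In Section 3 we deduce the main result, Theorem 4, which gives lower bounds for $OFOC$, $TFOC$, set covering and the travelling salesman problem. In Section 4 we classify the constraints to which Trubin's theorem extends. In Section 5 we observe that quasi integrality in a larger space, as in Sastry's reformulation, is available for every 0-1 problem with an efficient feasibility test. We also settle the complexity of recognition.

## 2 From Edges to Optimal Values

Recall that a *face* of a convex set $Q$ is a convex subset $F$ with the following property: if a convex combination of points of $Q$ with positive weights lies in $F$, then all these points lie in $F$. An *edge* is a bounded face of dimension one.

**Definition 1** *A relaxation of a polyhedron $P$ is a convex set $Q\supseteq P$ in the same space. It is quasi integral if every edge of $P$ is a face of $Q$. Its edge dimension $ed(Q)$ is the least $g$ such that every edge of $P$ lies in a face of $Q$ of dimension at most $g$.*

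Thus a quasi integral relaxation has $ed(Q)\le 1$. We do not require $Q$ to exclude infeasible integer points.

**Definition 2** *The LP size of $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as an affine image. The SDP size is the least order of a linear matrix inequality with this property. Equations are not counted, and coefficients may be arbitrary reals.*

A *formula* is a conjunction of clauses of at most three literals, in which every variable occurs. Let $P(\varphi)$ be the convex hull of the solutions of a formula $\varphi$. A *circuit* consists of input gates, NOT gates, and AND gates with two distinct inputs.

**Example 1.**

Take the six clauses on $x,y,z$ that exclude the six nonconstant assignments. Then $P(\varphi)$ is the edge from $(0,0,0)$ to $(1,1,1)$. Every clause inequality is slack at its midpoint, so the usual relaxation has edge dimension three. Here the equations $x=y=z$ repair the relaxation. We will see that in general there is no small repair.

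□

Let $S\subseteq\{0,1\}^p$ be a nonempty set accepted by a circuit with at most $N$ gates, where $N\ge p$. We build a formula whose polytope has an edge for each true statement of the form "no point of $S$ has $cx\ge\beta$". A *label* is a string $a$ of $O(p)$ bits that encodes a vector $c\in\{-1,0,1\}^p$ and an integer $\beta$ with $|\beta|\le p+1$. Let $\mathbf 1$ be the vector of ones. Let $W$ consist of the 0-1 vectors $(\tau,a,x)$ of the following two types.

*Type 0.* $\tau=0$, $a=0$ and $x\in S$.

*Type 1.* $\tau=1$, $a$ encodes $(c,\beta)$, and $c(\mathbf 1-x)\ge\beta$.

Bits can be counted by a circuit of linear size, so $W$ is accepted by a circuit with $O(N)$ gates. The formula $\varphi_S$ has the variables $\tau,a,x$, two variables $\mu,\mu'$, and a variable $h_g$ for each gate $g$ of this circuit. Its $O(N)$ clauses are as follows.

1. For each variable $v$ other than $\mu,\mu'$, take $(\bar v\vee\mu\vee\mu')$. If $v$ is not a bit of $a$, also take $(v\vee\bar\mu\vee\bar\mu')$.
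2. For an input gate $g$ that reads $v$, take $(\bar v\vee\mu\vee h_g)$, $(v\vee\mu\vee\bar h_g)$, $(v\vee\bar\mu\vee h_g)$ and $(\bar v\vee\mu'\vee\bar h_g)$.
3. For a NOT gate $g$ with input $i$, take $(h_g\vee h_i\vee\bar\mu)$, $(h_g\vee h_i\vee\bar\mu')$, $(\bar h_g\vee\bar h_i\vee\mu)$ and $(\bar h_g\vee\bar h_i\vee\mu')$.
4. For an AND gate $g$ with inputs $i,j$, take the six clauses stating that $h_g$ is the majority of $h_i,h_j,\mu$.
5. For the output gate $g$, take the two clauses stating that $h_g=\mu'$.

**Lemma 1** *The solutions of $\varphi_S$ are:*

*(i) the zero vector;*

*(ii) for each string $a$, the vector $\mathbf 1_a$ that has this string and has all other variables equal to one;*

*(iii) for each $(\tau,a,x)\in W$, two solutions extending it, which have $\mu\ne\mu'$ and are complementary on $(\mu,\mu',h)$.*

**Proof**

If $\mu=\mu'=0$, group 1 forces all variables to zero. This is a solution, since every clause has a negative literal. If $\mu=\mu'=1$, group 1 forces all variables outside $a$ to one. Every clause has a positive literal outside $a$, so $a$ is arbitrary.

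Suppose $\mu\ne\mu'$. Then group 1 holds. Group 2 states that $h_g=v\oplus\mu$, and group 3 that $h_g=\bar h_i$. Group 4 computes AND if $\mu=0$ and OR if $\mu=1$. By induction, groups 2 to 4 hold exactly when each $h_g$ is the value of gate $g$ plus $\mu$, modulo 2. Group 5 then states that the circuit accepts.

□

For real $\tau,a,x$, let $\langle\tau,a,x\rangle$ denote the point with these coordinates in which $\mu,\mu'$ and all $h_g$ equal $1/2$. Averaging the two solutions in (iii) erases the computation, and gives

$$\langle\tau,a,x\rangle\in P(\varphi_S)\quad\text{for all }(\tau,a,x)\in \mathrm{conv}(W).\tag{1}$$

**Lemma 2** *Let $c\in\{-1,0,1\}^p$ and $\beta=1+\max_{x\in S}cx$, and let $a^*$ encode $(c,\beta)$. Then the segment from $0$ to $\mathbf 1_{a^*}$ is an edge of $P(\varphi_S)$.*

**Proof**

All solutions satisfy $0\le a_j\le\tau$, so the equations $a=\tau a^*$ define a face. Its vertices are $0$, $\mathbf 1_{a^*}$, the solutions of type 0, and the solutions of type 1 with label $a^*$. Put $\sigma=\mu+\mu'-\tau$. On these four kinds of vertices $(\sigma,\tau)$ equals $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$ respectively. Consider the linear function

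$$cx-(\beta-\tfrac12)\sigma-(c\mathbf 1-\beta+\tfrac12)\tau .$$

It vanishes at $0$ and at $\mathbf 1_{a^*}$. On type 0 it equals $cx-\beta+\frac12\le-\frac12$. On type 1 it equals $\beta-c(\mathbf 1-x)-\frac12\le-\frac12$. Hence its maximum over the face is attained exactly on the segment.

□

**Theorem 1** *Let $S\subseteq\{0,1\}^p$ be nonempty and accepted by a circuit with at most $N$ gates, where $N\ge p$. There is a formula $\varphi$ with $O(N)$ clauses that has the following property. If $Q$ is a relaxation of $P(\varphi)$ with $ed(Q)\le N$, then there is a convex set $K\supseteq S$ such that*

$$\sup_{x\in K}cx\le 1+\max_{x\in S}cx\qquad\text{for all }c\in\{-1,0,1\}^p .\tag{2}$$

*The LP size and SDP size of $K$ exceed those of $Q$ by at most $4N$.*

**Proof**

Replace $S$ by $S\times\{0,1\}^N$. The new coordinates can be projected out of $K$ at the end. We now have $p\le2N$, and $S$ has affine dimension at least $N$. Let $\varphi=\varphi_S$ and

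$$K=\{x\in[0,1]^p:\langle0,0,x\rangle\in Q\}.$$

The size bounds are immediate, and $S\subseteq K$ by (1).

Fix $c$, and take $\beta$ and $a^*$ as in Lemma 2. Suppose some $q\in K$ has $cq>\beta$. Let $F$ be any face of $Q$ containing the edge from $0$ to $\mathbf 1_{a^*}$.

Take any $z\in S$. Choose $0<\epsilon<1$ so small that $q'=(1-\epsilon)q+\epsilon z$ satisfies $cq'\ge\beta$. The polytope $\{x\in[0,1]^p:cx\ge\beta\}$ is integral, since its constraint matrix is totally unimodular. Therefore $(1,a^*,\mathbf 1-q')\in\mathrm{conv}(W)$. The midpoint of the edge is

$$\langle\tfrac12,\tfrac12a^*,\tfrac12\mathbf 1\rangle=\frac{1-\epsilon}2\langle0,0,q\rangle+\frac\epsilon2\langle0,0,z\rangle+\frac12\langle1,a^*,\mathbf 1-q'\rangle .$$

All three points on the right lie in $Q$, so all three lie in $F$.

Thus $F$ contains $\langle0,0,z\rangle$ for every $z\in S$. It also contains $0$, which is outside the affine hull of these points because they all have $\mu=1/2$. Hence $F$ has dimension at least $N+1$, contrary to $ed(Q)\le N$.

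□

## 3 Lower Bounds on Size

We use two known results on approximate relaxations.

**Theorem 2** (Braun, Fiorini, Pokutta and Steurer (2015)) *Fix $\rho\ge1$. Suppose a polyhedron $K\subseteq\mathbb R^{\nu\times\nu}$ contains $bb^T$ for all $b\in\{0,1\}^\nu$, and satisfies*

$$\sum_{i\in I}X_{ii}-\sum_{i,j\in I,\ i\ne j}X_{ij}\le\rho\qquad\text{for all }I\subseteq\{1,\dots,\nu\}.$$

*Then $K$ has LP size $2^{\Omega(\nu)}$.*

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $U_i,V_j$ with $M_{ij}=\mathrm{tr}(U_iV_j)$. Let $E$ denote the mean over $\{0,1\}^m$. A *pseudo-density of degree $r$* is a real function $D$ on $\{0,1\}^m$ with $E[D]=1$ and $E[Dg^2]\ge0$ for all polynomials $g$ of degree at most $r/2$.

**Theorem 3** (Lee, Raghavendra and Steurer (2015)) *There is a constant $\gamma>0$ such that the following holds. Let $\psi:\{0,1\}^m\to[0,1]$, $0<\epsilon\le1$ and $\nu\ge2m$. Let $D$ be a pseudo-density of degree $r$ with $E[D\psi]<-\epsilon$. Then the matrix $(\psi(b_I))$, indexed by the $m$-subsets $I$ of $\{1,\dots,\nu\}$ and the vectors $b\in\{0,1\}^\nu$, has psd rank at least*

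$$\left(\frac{\gamma\epsilon\nu}{rm^2\|D\|_\infty\log\nu}\right)^{r/4}\left(\frac{\epsilon}{\|D\|_\infty}\right)^{3/2}\sqrt{E[\psi]} .$$

*Further, for odd $m\ge3$ there is a pseudo-density $D$ of degree $m$ with $\|D\|_\infty\le m^{3/2}$ and $E[D(x)(\sum_ix_i-m/2)^2]=0$.*

We also use the standard factorisation theorem (Gouveia, Parrilo and Thomas (2013), Braun et al. (2015)). If $K$ has SDP size $R$, then any matrix obtained by evaluating affine functions nonnegative on $K$ at points of $K$ has psd rank at most $R+1$.

We say that $P'$ *occurs in* $P$ if it is affinely isomorphic to a face of $P$.

**Lemma 3** *Suppose $P'$ occurs in $P$, and $Q$ is a relaxation of $P$. Then $P'$ has a relaxation whose edge dimension, LP size and SDP size are at most those of $Q$. If $Q$ is quasi integral, or is given by $R$ inequalities without auxiliary variables, the same is true of this relaxation.*

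**Proof**

Identify $P'$ with the face, let $H$ be its affine hull, and take $Q\cap H$. This only adds equations. Every edge of $P'$ is an edge of $P$, and if $F$ is a face of $Q$, then $F\cap H$ is a face of $Q\cap H$.

□

**Lemma 4** *For every large $N$ there is a formula $\varphi$ with $O(N)$ clauses such that any relaxation $Q$ of $P(\varphi)$ with $ed(Q)\le N$ has LP size $2^{\Omega(\sqrt N)}$ and SDP size $2^{\Omega(N^{1/15})}$.*

**Proof**

It suffices to find one formula for each bound. The polytope of their conjunction on disjoint variables is a product, and both factors occur in it.

*Case 1. LP size.*

Apply Theorem 1 to $S=\{bb^T:b\in\{0,1\}^\nu\}$. This set has a circuit with $O(\nu^2)$ gates, so we may take $\nu=\Theta(\sqrt N)$. Each objective in Theorem 2 has coefficients in $\{-1,0,1\}$. Its value at $bb^T$ is $1-(1-\sum_{i\in I}b_i)^2\le1$. By (2), $K$ satisfies the hypothesis of Theorem 2 with $\rho=2$.

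*Case 2. SDP size.*

Let $m$ be odd and $\nu=m^7$. Let $S$ consist of the matrices $bb^T$ with every entry repeated $8m$ times. This set has a circuit with $O(m^{15})$ gates, so we may take $m=\Theta(N^{1/15})$. Obtain $K$ from Theorem 1, and let $K'$ be the set of matrices whose repetition lies in $K$. For $|I|=m$ put

$$q_I(X)=\sum_{i,j\in I}X_{ij}-m\sum_{i\in I}X_{ii}+m^2/4 .$$

Then $q_I(bb^T)=(\sum_{i\in I}b_i-m/2)^2\ge1/4$. The linear part of $-8q_I$ can be written with coefficients in $\{-1,0,1\}$ on the repeated entries. Hence (2) gives $q_I\ge1/8$ on $K'$.

Let $\psi(x)=((\sum_ix_i-m/2)^2-1/8)/m^2$. By the factorisation theorem, the psd rank of $(\psi(b_I))$ is at most one more than the SDP size of $K$. Apply Theorem 3 with $r=m$ and $\epsilon=1/(16m^2)$. The base of the first factor is $\Omega(\sqrt m/\log m)$, and the other two factors are at least $m^{-O(1)}$. The psd rank is therefore at least $2^m$ for large $m$.

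□

We now place these polytopes inside the network design polyhedra. The construction uses the free path of Chopra, Gilboa and Sastry (1998), which carries the remainder of the demand and may traverse arcs in reverse.

**Lemma 5** *If $\varphi$ has $M$ clauses, then $P(\varphi)$ occurs in the convex hull of the solutions $(y,f)$ of an instance of $OFOC$ with $C=2$ and $O(M)$ nodes and arcs.*

**Proof**

Let the variables be $x_1,\dots,x_\kappa$. By repeating literals, assume that each clause has exactly three. Let $d=4M+1$.

A *link* from node $i$ to node $j$ is a directed path $i,u,v,j$ through two new nodes. We call $(i,u)$ and $(v,j)$ *full arcs*, and $(u,v)$ a *reverse arc*. Each link has a *mark*, which is a literal or the constant 1. For each clause create a node $q$ with:

- two links from $s$ to $q$, marked 1;
- a link from $q$ to $t$ marked $\bar\ell$, for each of the three literals $\ell$ of the clause;
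- a full arc $(q,t)$.

Add nodes $z_0,\dots,z_{\kappa-1}$, and put $z_\kappa=t$. Let $\ell$ be $x_i$ or $\bar x_i$, and let $(u_1,v_1),\dots,(u_r,v_r)$ be the reverse arcs marked $\ell$. The *branch* of $\ell$ consists of the new *forward arcs*

$$(z_{i-1},v_1),\ (u_1,v_2),\ \dots,\ (u_{r-1},v_r),\ (u_r,z_i).$$

If $r=0$, it is the single arc $(z_{i-1},z_i)$. The mark 1 has a branch from $s$ to $z_0$, defined in the same way.

We pass to a face in three steps. First, set $f=2y$ on all full arcs. Read flow conservation modulo 2, regarding flows as real numbers. All forward arcs of the branch of $\ell$ have the same residue $\theta_\ell\in[0,2)$, and the reverse arcs marked $\ell$ have residue $-\theta_\ell$. Conservation at $s$ gives $\theta_1=1$. Conservation at $z_0,z_1,\dots$ then gives $\theta_{x_i}+\theta_{\bar x_i}\equiv1$ for every $i$.

Let $F_\ell$ and $Y_\ell$ be the averages of $f$ and $y$ over the branch of $\ell$. We have $F_\ell\ge\theta_\ell$, and if $\theta_\ell>0$ then $y\ge1$ on the whole branch. Hence the inequalities

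$$F_1\ge1,\qquad Y_1\ge1,\qquad F_{x_i}+F_{\bar x_i}\ge1,\qquad Y_{x_i}+Y_{\bar x_i}\ge1$$

are valid on the current face. As the second step, make them all tight. Then the branch of 1 and exactly one branch of each variable have $y=f=1$ throughout, and the other branches have $y=f=0$. Thus the numbers $Y_\ell$ form a truth assignment.

A reverse arc marked $\ell$ has odd flow if $Y_\ell=1$, so it satisfies $y\ge Y_\ell$. As the third step, make these inequalities tight. The reverse arc now has $y=f=Y_\ell$, and the two full arcs of its link have $y=Y_\ell$. Conservation at a clause node $q$ gives

$$y_{qt}=2-(\text{number of false literals of the clause}).$$

This is nonnegative exactly when the clause is satisfied.

Conversely, for any satisfying assignment these values form a feasible solution. Every coordinate is an affine function of the assignment, and $x_i=Y_{x_i}$. The face is therefore affinely isomorphic to $P(\varphi)$.

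□

Embeddings into the travelling salesman polytope are due to Billera and Sarangarajan (1996) and, for formulas, to Maksimenko (2011). We include a proof because we need linear size. It uses a directed form of the exclusive-or gadget found in Papadimitriou (1978).

**Lemma 6** *There is a constant $B$ such that if $\varphi$ has $M$ clauses and $n\ge BM$, then $P(\varphi)$ occurs in the symmetric travelling salesman polytope on $n$ cities.*

**Proof**

Again assume three literals per clause. Take disjoint directed cycles $Z_0$ and, for each clause $j$, $Z_{j1},Z_{j2},Z_{j3}$. A *switch* between two cycles selects an arc $(u,u')$ of one and an arc $(v,v')$ of the other, and adds the arcs $(u,v')$ and $(v,u')$. It is *on* if the added arcs are used, and *off* if the selected arcs are used.

If $\ell$ is the $i$th literal of clause $j$, place a switch marked $\ell$ between $Z_{ji}$ and $Z_0$. Place a switch marked $\bar\ell$ between $Z_{ji}$ and $Z_{j,i+1}$, with $i+1$ taken modulo 3. Make the cycles long enough that different switches share no node. The covers of the nodes by disjoint directed cycles then correspond to the settings of the switches.

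Suppose each switch is on exactly when its mark is true under some assignment. If a clause is false, its three cycles are cut off from $Z_0$. Otherwise the switches that are on connect all the cycles. Their number is one less than the number of cycles, so they form a tree. Turning them on one at a time merges two cycles at each step, and ends in a tour.

It remains to make the switches of each variable consistent. This takes $O(M)$ conditions of the form "exactly one of the arcs $e=(u,u')$ and $e'=(v,v')$ is used". To impose one, add nodes $w_1,w_2,w_3$. Replace $e$ by the path $u,w_1,w_2,w_3,u'$, and $e'$ by the path $v,w_3,w_2,w_1,v'$. In order to visit $w_2$, a tour must use one of these paths in full and no arc of the other. Each new arc takes the value of $e$ or $e'$, and can stand for it in later conditions.

The tours now correspond to the solutions of $\varphi$, and every arc variable is a constant or a literal. Replace each node $v$ by an undirected path $v^-,v,v^+$, and each arc $(u,v)$ by the edge $u^+v^-$. This preserves the correspondence. Subdivide an edge $v^-v$ until there are $n$ nodes. The required face is obtained by setting all absent edges to zero.

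□

**Theorem 4** *There is a constant $\delta>0$ such that, for all large $n$, the statement below holds when $P$ is:*

*(i) the convex hull of the solutions of a suitable instance of $OFOC$, or of $TFOC$, with $C=2$ and at most $n$ nodes and arcs;*

*(ii) $\mathrm{conv}\{x\text{ 0-1}:Ax\ge\mathbf 1\}$, for a suitable 0-1 matrix $A$ with at most $n$ rows and columns and at most three ones per row;*

*(iii) the symmetric travelling salesman polytope on $n$ cities.*

*Every relaxation $Q$ of $P$ with $ed(Q)\le\delta n$, and in particular every quasi integral relaxation, has LP size at least $2^{\delta\sqrt n}$ and SDP size at least $2^{\delta n^{1/15}}$.*

**Proof**

Take $\varphi$ from Lemma 4, with $N$ a small constant multiple of $n$. By Lemma 3 it suffices that $P(\varphi)$ occur in $P$.

For $OFOC$ this is Lemma 5. The $OFOC$ hull is the face of the $TFOC$ hull on which no batch of size one is bought, which completes (i). For (ii), use a column for each literal, a row for each clause, and a row $x_i+\bar x_i\ge1$ for each variable. The face on which the last rows are tight is isomorphic to $P(\varphi)$. Part (iii) follows from Lemma 6.

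□

## 4 Quasi Integral Constraints

We now ask which constraints behave like those of set partitioning. Consider a linear equation or inequality in 0-1 variables. A *minor* of it is obtained by replacing each variable by a constant, a variable or the complement of a variable, with repetitions allowed. We identify constraints that have the same 0-1 solutions.

For a set $\Gamma$ of constraints, a *$\Gamma$-program* is a system of minors of members of $\Gamma$. Its polytope is the convex hull of its 0-1 solutions. The two obstructions are

$$x_1+x_2+x_3\ge1,\tag{3}$$

$$x_1+x_2+x_3+x_4=2.\tag{4}$$

After complementing, (4) reads $x_1+x_2=x_3+x_4$. This is flow conservation at a node with two arcs in and two out.

**Theorem 5** *Let $\Gamma$ be a finite set of linear equations and inequalities.*

*(i) If neither (3) nor (4) is a minor of a member of $\Gamma$, then every $\Gamma$-program with $n$ variables and $M$ constraints has a quasi integral relaxation with $O(n+M)$ inequalities, no auxiliary variables, and no further 0-1 points.*

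*(ii) Otherwise, for each $p\ge3$ there is a $\Gamma$-program with $O(p)$ variables and constraints for which any quasi integral relaxation without auxiliary variables needs at least $2^{p-2}$ inequalities.*

*(iii) If (3) is a minor of a member of $\Gamma$, the bounds of Lemma 4 hold for $\Gamma$-programs with $O(N)$ constraints.*

**Proof**

(i) After complementing, an inequality of $\Gamma$ has the form $\sum_i\alpha_ix_i\le b$ with $\alpha\ge0$. It is equivalent to the clauses that forbid its minimal covers. Suppose a minimal cover has three or more elements. Fix the variables outside it to zero, and all but three inside it to one. Up to complementing, this gives (3). Hence each inequality is equivalent to clauses of at most two literals, and we replace it by their linear inequalities. We replace each equation of $\Gamma$ by the convex hull of its 0-1 solutions.

Making the substitutions of the program in these descriptions, and adding $0\le x\le1$, gives a relaxation $Q$ of the stated size with the correct 0-1 points.

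Let $x,x'$ be the ends of an edge of the integer hull. Fix the variables on which they agree, and make tight every clause inequality that is tight at both. This defines a face $F$ of $Q$. We claim that $F$ is cut out of the unit cube by fixing variables and equating literals.

A tight clause fixes a literal, or equates one literal with the complement of another. Any other clause has a literal equal to one at both $x$ and $x'$, so it is redundant on $F$.

Next consider an equation. Fix the positions where $x$ and $x'$ give it the same value. Complement the others as needed, so that $x$ gives zeros and $x'$ gives ones. The equation becomes $\sum_i\alpha_iz_i=0$, where $\sum_i\alpha_i=0$. The index sets with zero sum are closed under complement. Suppose two of them, $I$ and $J$, have an intersection with sum $\lambda\ne0$. Then $I\cap J$, $I\setminus J$, $J\setminus I$ and the remaining indices have sums $\lambda,-\lambda,-\lambda,\lambda$. Identifying the variables in each part gives (4), up to complementing, which is excluded. The sets with zero sum therefore form a Boolean algebra. The convex hull of the solutions is obtained by equating the variables within each atom. This proves the claim.

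It follows that $F$ is integral, and so lies in the integer hull. The edge $[x,x']$ is then a face of $F$, and hence of $Q$.

(ii) Constraint (4) is a conjunction of clauses of three literals, so it suffices to use minors of (4). Take variables $x_1,\dots,x_p$, $\mu,\mu'$, and $u_i,u_i'$ with $i$ taken modulo $p$. For each $i$ and each $w\in\{u_{i-1},u'_{i-1}\}$, introduce four variables, written in brackets, with

$$[x_iw]+[x_i\bar w]+\bar x_i=1,\qquad [x_iw]+[\bar x_iw]+\bar w=1,\qquad [\bar x_iw]+[\bar x_i\bar w]+x_i=1 .$$

These force each bracket to equal the product inside it. Add $\mu+\mu'=u_0+u_0'$ and, for each $i$,

$$u_i+[x_iu_{i-1}]=u_{i-1}+[x_iu'_{i-1}],\qquad u_i'+[x_iu'_{i-1}]=u'_{i-1}+[x_iu_{i-1}].$$

Thus the pair $(u,u')$ is copied when $x_i=0$ and swapped when $x_i=1$.

For $x\in\mathbb R^p$, define the point $m(x)$ as follows. It has the given $x$, all of $u_i,u_i',\mu,\mu'$ equal to $1/2$, and each bracket equal to the product inside it. The map $m$ is affine. Let $e$ be the vector with $\mu=1/2$, $\mu'=-1/2$ and zeros elsewhere.

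If a 0-1 vector $x$ has even weight, it extends to two solutions with $(\mu,\mu')=(1,0)$, and their midpoint is $m(x)+e$. Similarly, $m(x)-e$ is in the integer hull. If $x$ has odd weight, then $u_0=u_0'=\mu=\mu'$. So $x$ extends to exactly two solutions, and they span an edge with midpoint $m(x)$.

Let $Q$ be quasi integral with $R$ inequalities. The set

$$\{x:m(x)+e\in Q,\ m(x)-e\in Q\}$$

contains all even vectors and no odd vector. It is given by $2R$ inequalities, since the even vectors affinely span $\mathbb R^p$ and so any equations hold identically. We finish with the argument of Jeroslow (1975). Given two distinct odd vectors, exchanging one coordinate on which they differ gives two even vectors with the same sum. Hence each inequality cuts off at most one odd vector, and $2R\ge2^{p-1}$.

(iii) Every formula is a $\Gamma$-program.

□

The program in (ii) can be written as a formula with $O(p)$ clauses. Lemma 3 and the embeddings of Section 3 therefore give the next result.

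**Corollary 1** *For the travelling salesman polytope on $n$ cities, and for suitable instances of the kinds in Theorem 4(i) and (ii), a quasi integral relaxation without auxiliary variables needs $2^{\Omega(n)}$ inequalities.*

## 5 Lifted Formulations and Recognition

Theorem 4 concerns the edges of the original polyhedron. Sastry's reformulation instead keeps the edges of a new integer hull in a larger space. We show that this can always be arranged, by a signed version of an argument of Padberg (1989). The signs are needed for the recognition problem.

Consider a circuit with gates $1,\dots,N$, where $N\ge3$. A *computation* is the vector $z\in\{0,1\}^N$ of gate values on an accepted input. Take a variable $v_T$ for each set $T$ of at most two gates. For a sign $\eta=\pm1$ and a 0-1 vector $z$, let $v(\eta,z)$ have coordinates $\eta\prod_{i\in T}z_i$. Define a polytope $L$ by the following conditions.

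- For each set $U$ of three gates, the seven variables $v_T$ with $T\subset U$ lie in the convex hull of the sixteen vectors $v(\eta,u)$, where $\eta=\pm1$ and $u\in\{0,1\}^U$. We call this a *local hull*.
- $v_g=v_\emptyset-v_i$ for a NOT gate $g$ with input $i$.
- $v_g=v_{ij}$ for an AND gate $g$ with inputs $i,j$.
- $v_g=v_\emptyset$ for the output gate $g$.

This takes $O(N^3)$ inequalities. We measure integrality in the coordinates $\mu=(1-v_\emptyset)/2$ and $v_T+\mu$ for $T\ne\emptyset$. In these coordinates each local hull is a 0-1 polytope. Hence $L$ lies in the unit cube, and its integer points are the vectors $v(\pm1,z)$ for the computations $z$.

**Lemma 7** *If $z\ne z'$ are computations, then for any signs $\eta,\eta'$ the points $v(\eta,z)$ and $v(\eta',z')$ span an edge of $L$.*

**Proof**

By symmetry, assume that $z_j=1$ and $z_j'=0$ for some gate $j$. Let $U$ be a triple containing $j$. For $u\in\{0,1\}^U$, let $\Delta(u)$ and $\Delta'(u)$ count the coordinates in $U\setminus\{j\}$ on which $u$ differs from $z$ and $z'$ respectively. The polynomial

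$$\pi(u)=\eta u_j\left(1-\Delta(u)/2\right)+\eta'(1-u_j)\left(1-\Delta'(u)/2\right)$$

has degree at most two. Replacing its monomials by the variables $v_T$ gives a linear function, whose value at $v(\theta,u)$ is $\theta\pi(u)$. This is at most one, with equality only at the restrictions of our two points.

Make these inequalities tight for all $U$ containing $j$. On each such $U$, a point of the resulting face agrees with $\lambda_Uv(\eta,z)+(1-\lambda_U)v(\eta',z')$ for some $\lambda_U\in[0,1]$. Since $v_j=\lambda_U\eta$, all the $\lambda_U$ are equal. Every set $T$ lies in some such $U$, so the face is the segment.

□

Taking the face $v_\emptyset=1$ gives the following.

**Corollary 2** *Any set of 0-1 vectors accepted by a circuit with $N$ gates is the projection of the integer points of a quasi integral polytope with $O(N^3)$ inequalities. Any two integer points of this polytope are adjacent.*

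Papadimitriou and Yannakakis (1990) showed that recognising integral polyhedra is coNP-complete. Quasi integrality lies one level higher in the polynomial hierarchy.

**Theorem 6** *Given a rational system of inequalities defining a polytope $Q\subseteq[0,1]^n$, deciding whether $Q$ is a quasi integral relaxation of its integer hull is $\Pi_2^p$-complete.*

**Proof**

The property states that any two integer points are either adjacent in $Q$ or nonadjacent in the integer hull. The first alternative is a rank test. The second has a short certificate by Carathéodory's theorem. So the problem is in $\Pi_2^p$.

We reduce from deciding $\forall a\,\exists w\,\chi(a,w)$ for a Boolean expression $\chi$, which is $\Pi_2^p$-complete (Stockmeyer (1976)). Take a circuit with inputs $a,w,w_0$. It accepts if $w_0=0$ and $w=0$, or if $w_0=1$ and $\chi(a,w)$ holds. Each $a$ has one computation with $w_0=0$, and has another exactly when $\chi(a,\cdot)$ is satisfiable.

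Form $L$. For each input gate $i$ that reads a bit of $a$, add a variable $a_i$ with

$$|v_i|\le a_i,\qquad |v_\emptyset-v_i|\le1-a_i .$$

Call the resulting polytope $Q$. Its integer points are the vectors $v(\pm1,z)$, extended by $a_i=z_i$.

*Case 1. The two points come from computations $z\ne z'$.*

Restrict $v$ to the edge given by Lemma 7, and fix $a_i=z_i$ whenever $z_i=z_i'$. This defines a face of $Q$. If $z_i\ne z_i'$, then $|v_i|+|v_\emptyset-v_i|=1$ along the edge, which determines $a_i$. Hence the two points are adjacent in $Q$.

*Case 2. The two points are $v(1,z)$ and $v(-1,z)$.*

Their midpoint has $v=0$. Each local hull is centrally symmetric, and it is full dimensional because the seven monomials are linearly independent. So $0$ is in its interior. There are fewer than $N$ AND gates, so some pair $\{i,j\}$ is not the pair of inputs of any of them. From the midpoint we can change $v_{ij}$ alone, in both directions, and stay in $Q$. The two points are therefore not adjacent in $Q$.

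If $z$ is the only computation with its value of $a$, fixing $a$ shows that the points are adjacent in the integer hull. If there is another such computation $z'$, then $v(1,z')$ and $v(-1,z')$ have the same midpoint, and the points are not adjacent.

Thus $Q$ is quasi integral exactly when every $a$ has at least two computations, which is when $\forall a\,\exists w\,\chi(a,w)$ holds.

□

## 6 Conclusions and Further Research

No compact linear or semidefinite program keeps all the edges of the $OFOC$, $TFOC$, set covering or travelling salesman polyhedra in the worst case. The integral simplex method can still be run on a lifted formulation, but then the projected relaxation loses edges of the original polyhedron. Since such formulations exist for every 0-1 problem with an efficient feasibility test, any computational advantage must come from further structure.

Two questions remain open. The first is whether the LP bound in Theorem 4 can be raised to $2^{\Omega(n)}$, the order we obtain without auxiliary variables. The second concerns sets $\Gamma$ that have (4) as a minor but not (3). For these, Theorem 5 excludes only compact relaxations without auxiliary variables, and we do not know an unconditional bound when such variables are allowed.
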